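# Resilience of Network Flows Routed with Downstream Information: When More Capacity Is Never Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic single-commodity flow networks in which overloaded links fail irreversibly. Under local routing, adding capacity to such a network can make it collapse. We determine when information about the downstream removes this effect. Each node observes its own inflow and the capacities of a prescribed set of downstream links that includes its outgoing links. We show that some routing policy makes added capacity harmless if and only if no node has two disjoint routes to a common node that are both *exposed*. A route is exposed if it contains an unobserved link or can be joined by traffic from elsewhere. This condition can be tested in polynomial time. When it holds, one policy transfers every feasible inflow and attains the min-cut bound on resilience for all capacities. If the whole downstream is observed, the condition excludes a single five-node pattern, and the policy is given by linear programming. Outside this class, even complete downstream information can be of little use. On some multi-origin networks with $m$ links, every policy loses a factor $\Omega(m/\log m)$ of throughput to added capacity, while a factor $m$ is always achievable.

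## I. Introduction

Infrastructure networks are often operated by agents that see only a small part of the system, and their decisions can turn a small disturbance into a cascade of failures (e.g., [1], [2]). Yazıcıoğlu, Roozbehani, and Dahleh [3] showed that, under local routing, even an *increase* in link capacities can cause a collapse. Among acyclic single-destination networks, only trees with parallel links are immune under all local policies. They also showed that a fully informed planner can avert the collapse by reducing capacities whenever the inflow is feasible. They attributed the paradox to missing information and left open what happens when the nodes observe part of their downstream. Information levels between local and global were also suggested in [1].

In this paper, we answer this question for every acyclic network and every choice of observed downstream capacities. We characterize when a paradox-free policy exists, and show that throughput optimality and min-cut resilience are then attainable as well. With complete downstream information, the characterization becomes a forbidden subnetwork. The resulting class contains all series-parallel networks and also Braess' network. For general networks, we determine the worst-case loss up to a logarithmic factor.

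Throughput optimality is attained by distributed policies in [4], where buffers and flow control let congestion propagate upstream. The present model has neither, so one wrong decision can be fatal. Topological characterizations are known for Braess-type paradoxes of selfish routing [5], [6] and for greedy minimum-cost flow algorithms [7]. These concern equilibria or centralized algorithms rather than nodes with different observations. Our loss bounds are in the spirit of [8] and of oblivious routing. If the origins know all capacities and choose entire routes, the optimal ratio for directed $n$-node networks with one destination lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ [9], [10]. Our lower bound adapts the averaging argument of [9] to hidden capacities. We also use the comparison of flows along cycles (e.g., [11]) and lexicographically optimal flows [12].

Section II fixes notation, and Section III describes the model. Section IV contains the results and their proofs. Section V discusses what remains open.

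## II. Preliminaries

### A. Notation

For a vector $x$ and an index set $A$, we write $x_A$ for the restriction of $x$ to $A$, and $x(A)=\sum_{a\in A}x_a$. Vector inequalities are componentwise. A *box* is a set $[x,x']=\{z: x\le z\le x'\}$, and $\langle x,x'\rangle$ is the smallest box containing $x$ and $x'$.

### B. Graph basics

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is an acyclic directed multigraph, labeled so that every link goes from a smaller node to a larger one. The links leaving and entering a node $v$ form $\mathcal E_v^+$ and $\mathcal E_v^-$. The links leaving a node set $U$ form $\mathcal E_U^+$.

Paths are directed. We write $P[a,b]$ for a subpath of $P$ and $\mathbf 1_P$ for the indicator vector of the links of $P$. Let $D_v$ be the set of nodes other than $v$ that are reachable from $v$, and let $\bar D_v=D_v\cup\{v\}$. The *downstream* $\mathcal E_v^\downarrow$ consists of the links with tail in $\bar D_v$.

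We use the max-flow min-cut theorem and *conformal decomposition* [13]. The latter writes the difference $f'-f$ of two flows as a positive combination of simple cycles and simple paths, not necessarily directed. The paths run from nodes of increased supply to nodes of decreased supply. Each cycle or path traverses a link forward only if $f'>f$ on it, and backward only if $f'<f$ on it. Adding any of these components to $f$ gives a vector in $\langle f,f'\rangle$.

## III. System Model

We use the model of [3], with richer observations.

**Definition** (*Flow Network*): The nodes without incoming links are the origins, $\mathcal V_O$. There is one destination $d\notin\mathcal V_O$, reachable from every node. Several destinations can be merged without affecting the dynamics. For capacities $C\in\mathbb R_+^{\mathcal E}$ and an inflow $\lambda\in\mathbb R_+^{\mathcal V_O}$, extended by zero to the other nodes, let
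$$\mathcal F(C,\lambda)=\{f\in[0,C] : \lambda_v+f(\mathcal E_v^-)=f(\mathcal E_v^+)\ \ \forall v\ne d\}.$$
The inflow is *feasible* if this set is nonempty.

**Definition** (*Information Structure and Policy*): An information structure $\mathcal I$ assigns to each $v\neq d$ a set of observed links with $\mathcal E_v^+\subseteq I_v\subseteq\mathcal E_v^\downarrow$. It is *complete* if $I_v=\mathcal E_v^\downarrow$ for all $v\ne d$. An $\mathcal I$-policy $\mathcal R$ consists of maps $\mathcal R^v(C_{I_v},\mu)\in\mathbb R_+^{\mathcal E_v^+}$ such that
$$\mathbf 1^{\mathsf T}\mathcal R^v(C_{I_v},\mu)=\mu,\qquad \mu\le C(\mathcal E_v^+)\ \Rightarrow\ \mathcal R^v(C_{I_v},\mu)\le C_{\mathcal E_v^+}.\tag{1}$$
The maps may depend on $\mathcal G$ and $\mathcal I$, but they stay fixed as $C$ and $\lambda$ vary. Local routing is the case $I_v=\mathcal E_v^+$.

**Definition** (*Routed Network Flow*): The system $(\mathcal G,C,\mathcal R,\lambda)$ starts from $C(0)=C$ and $f(0)=0$. At time $t$, node $v$ has inflow $\mu_v(t)=\lambda_v+\sum_{e\in\mathcal E_v^-}f_e(t)$. For a link $e=(v,w)$, we set $C_e(t+1)=f_e(t+1)=0$ if
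$$\mathcal R^v_e(C_{I_v}(t),\mu_v(t))>C_e(t),\tag{2}$$
or if
$$f_e(t)>0,\quad w\ne d,\quad C_{\mathcal E_w^+}(t)=0.\tag{3}$$
Otherwise, $C_e(t+1)=C_e(t)$ and $f_e(t+1)=\mathcal R_e^v(C_{I_v}(t),\mu_v(t))$.

Each capacity changes at most once. By induction on the node labels, the state therefore becomes equal to a constant $(C^*,f^*)$ in finite time. The system is *transferring* if $f^*\in\mathcal F(C^*,\lambda)$, and *safely transferring* if also $C^*=C$.

**Definition** (*Resilience*): The resilience of the system is the infimum of $\mathbf 1^{\mathsf T}\delta$ over all $\delta\in[0,C]$ for which $(\mathcal G,C-\delta,\mathcal R,\lambda)$ is non-transferring. It never exceeds the *min-cut residual capacity*
$$\gamma(C,\lambda)=\inf\{\mathbf 1^{\mathsf T}\delta:\ \delta\in[0,C],\ \mathcal F(C-\delta,\lambda)=\emptyset\}.$$
For feasible $\lambda\neq0$, this is the minimum of $C(\mathcal E_U^+)-\lambda(U)$ over the sets $U\not\ni d$ with $\lambda(U)>0$.

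**Definition** (*Desirable Policies*): A policy is

- *paradox-free* if every transferring system remains transferring when $C$ is replaced by any $\tilde C\ge C$;
- *throughput-optimal* if the system is safely transferring whenever $\mathcal F(C,\lambda)\ne\emptyset$;
- *maximally resilient* if the resilience equals $\gamma(C,\lambda)$ for all $C$ and $\lambda$.

A throughput-optimal policy is transferring exactly when the inflow is feasible. Hence it has the other two properties.

## IV. Main Results

We show the following:

1. A paradox-free $\mathcal I$-policy exists exactly when no node is *ambiguous*, in the sense defined below (Theorem 4.6).
2. With complete information, ambiguity is equivalent to one forbidden subnetwork, and an explicit policy is optimal in its absence (Theorem 4.7).
3. With complete information, the worst-case loss caused by added capacity is linear in the number of links, up to a logarithmic factor (Theorem 4.8).

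We first record two sufficient conditions for safe transfer. The first is essentially from [3].

**Lemma 4.1.** *Let $\bar f\in\mathcal F(C,\lambda)$, and let $\bar\mu_v=\bar f(\mathcal E_v^+)$. The system $(\mathcal G,C,\mathcal R,\lambda)$ is safely transferring if either*

1. *$\bar f=C$, or*
2. *$\mathcal R$ is nondecreasing in the inflow and $\mathcal R^v(C_{I_v},\bar\mu_v)=\bar f_{\mathcal E_v^+}$ for all $v\ne d$.*

*Proof.* In both cases, $\mu\le\bar\mu_v$ implies $\mathcal R^v(C_{I_v},\mu)\le\bar f_{\mathcal E_v^+}$. Suppose that $C(t)=C$ and $f(t)\le\bar f$. Then $\mu_v(t)\le\bar\mu_v$, so (2) holds for no link. If a link into $w\ne d$ carries flow, then $\bar\mu_w>0$, so (3) holds for no link either. Thus $C(t+1)=C$ and $f(t+1)\le\bar f$. By induction no link fails, and the limit is balanced by (1). ∎

### A. Cascading Failures Forced by Ambiguity

**Definition** (*Bubble, Exposure, Ambiguity*): A *bubble* at $v$ is a pair of paths $P_1,P_2$ from $v$ to a node $z\neq v$ that share no link and no node other than $v$ and $z$. These paths are its *sides*, and their nodes other than $v$ and $z$ are *inner*.

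A path *hits* $P_i$ if its last node is an inner node of $P_i$ and none of its other nodes lies on the bubble. The side $P_i$ is *exposed* if it contains a link outside $I_v$ or is hit by a path starting at an origin. The node $v$ is *ambiguous* if both sides of some bubble at $v$ are exposed.

**Lemma 4.2.** *Suppose that each side of a bubble at $v$ is hit by a path starting at the same node $u\in D_v$. Then some node of $D_v$ is ambiguous.*

*Proof.* Let $S_i$ be the path that hits $P_i$, and let $a_i$ be its last node. We may take $u$ to be the last common node of $S_1$ and $S_2$, which is not on the bubble. The paths $S_i[u,a_i]\,P_i[a_i,z]$, for $i=1,2$, form a bubble at $u$. Any path from an origin to $v$, continued by $P_i[v,a_i]$, hits its $i$-th side. Hence $u$ is ambiguous. ∎

**Theorem 4.3.** *If some node is ambiguous, then no $\mathcal I$-policy is paradox-free, and no $\mathcal I$-policy that is continuous in the inflow is maximally resilient.*

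*Proof.* Let $v$ be the largest ambiguous node, and let $P_1,P_2$ be exposed sides of a bubble from $v$ to $z$. Let $e_i$ be the first link of $P_i$. For each $i$, choose one witness of exposure. This is either a link $h_i\notin I_v$ of $P_i$, or a path $S_i$ from an origin that hits $P_i$ at a node $a_i$. Terms involving an absent witness are omitted below. By Lemma 4.2 and the choice of $v$, the paths $S_1$ and $S_2$ share no node of $D_v$.

Let $F$ be a path from an origin to $v$, and let $T$ be a path from $z$ to $d$. Either may be trivial. For $i=1,2$, define instance $i$ as follows.

- The inflow $\lambda^i$ consists of three units at the first node of $F$, plus one unit at the first node of $S_i$.
- Outside $\mathcal E_v^\downarrow$, we set $C^i=3\cdot\mathbf 1_F+\mathbf 1_{S_i}$.
- On $\mathcal E_v^\downarrow$, we set $C^i=2\cdot\mathbf 1_{P_1}+2\cdot\mathbf 1_{P_2}+4\cdot\mathbf 1_T+\mathbf 1_{S_1}+\mathbf 1_{S_2}$, except that $h_i$ has capacity $1$.

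Node $v$ has the same observation $c=C^1_{I_v}=C^2_{I_v}$ in both instances.

Both instances are feasible. Send three units along $F$. Continue with one of them along $P_i$ and two along the other side $P_j$, and then along $T$. Send the extra unit, if any, along $S_i$, $P_i[a_i,z]$, and $T$. Call this flow $\varphi^i$.

Fix a policy $\mathcal R$. By (1), we have $\mathcal R^v_{e_i}(c,3)\ge3/2$ for some $i$. Consider this instance with inflow $(1-\eta)\lambda^i$, where $0\le\eta<1/4$, and suppose that the system is transferring.

In the limit, all inflow from origins outside $\bar D_v$ must enter $\bar D_v$. It can do so only through the last link of $F$ and one link of $S_i$. Hence the limiting inflow of $v$ satisfies $\mu_v^*\in[3-4\eta,3]$, and $S_i$, if present, brings at least $1-4\eta$.

Every node of $D_v$ has at most one outgoing link of positive capacity. Thus every link of the bubble, of $T$, and of $S_i$ in $\mathcal E_v^\downarrow$ carries at least $1-4\eta>0$ and has not failed. The links of $S_j$ in $\mathcal E_v^\downarrow$ never receive flow, so they do not fail either. Therefore $C^*_{I_v}=c$.

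The witness on $P_i$ now gives
$$\mathcal R^v_{e_i}(c,\mu_v^*)=f^*_{e_i}\le1+4\eta.\tag{4}$$
Indeed, this flow either crosses $h_i$ or shares a link of capacity $2$ with the flow from $S_i$.

For $\eta=0$, inequality (4) contradicts the choice of $i$. So $(\mathcal G,C^i,\mathcal R,\lambda^i)$ is non-transferring. On the other hand, $(\mathcal G,\varphi^i,\mathcal R,\lambda^i)$ is transferring by Lemma 4.1, and $\varphi^i\le C^i$. Hence $\mathcal R$ is not paradox-free.

If $\mathcal R$ is continuous in the inflow, then (4) is also impossible for small $\eta>0$. The resilience is then zero, whereas $\gamma(C^i,(1-\eta)\lambda^i)\ge\eta$. ∎

### B. Avoiding Cascading Failures in the Absence of Ambiguity

We now show that, without ambiguity, each node has an action that is correct whatever it does not see.

Fix $v\ne d$ and an observation $c\in\mathbb R_+^{I_v}$. An *entry* of $v$ is a node of $D_v\setminus\{d\}$ with an incoming link whose tail is outside $\bar D_v$. Every entry ends an *access path*, which starts at an origin and has no other node in $\bar D_v$.

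A *scenario* $\theta=(C^\theta,y)$ consists of capacities on $\mathcal E_v^\downarrow$ that agree with $c$ on $I_v$, and supplies $y\ge0$ at the entries. A *$\theta$-flow* is a vector $f\in[0,C^\theta]$ that is balanced, with these supplies, at every node of $D_v\setminus\{d\}$. Its *split* is $f_{\mathcal E_v^+}$. Let $K_\theta(\mu)$ be the set of splits of $\theta$-flows with total $\mu$. This set is compact and convex.

**Lemma 4.4.** *Suppose that no node is ambiguous. If $x\in K_\theta(\mu)$ and $x'\in K_{\theta'}(\mu)$, then $\langle x,x'\rangle$ meets $K_\theta(\mu)\cap K_{\theta'}(\mu)$.*

*Proof.* Within the given box, choose a point of $K_\theta(\mu)$ and a point of $K_{\theta'}(\mu)$ at minimum $\ell_1$ distance. Rename them $x$ and $x'$, and let $f$ and $f'$ be corresponding flows. We assume that $x\ne x'$ and find an ambiguous node.

*Step 1: Two cuts.* Add a node $\sigma$, with a link to each entry carrying its supply, and a link $(d,\sigma)$ carrying the total supply. Then $f'-f$ is a circulation. Its conformal decomposition contains a simple cycle $\Gamma$ through $v$. This cycle leaves $v$ on a link $e=(v,p)$ with $x'_e>x_e$, and returns backward on a link $e'=(v,q)$ with $x'_{e'}<x_{e'}$.

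The residual graph of $f$ on $D_v$ allows a link to be traversed forward if it is unsaturated in scenario $\theta$, and backward if it carries flow. Let $U$ be the set of nodes reachable from $p$ in this graph. Define $U'$ in the same way from $q$, $f'$, and $\theta'$.

If $q\in U$, a small part of $x$ can be moved from $e'$ to $e$, which contradicts minimality. So $q\notin U$, and likewise $p\notin U'$.

No link from $D_v\setminus U$ into $U$ carries flow under $f$. Tracing this flow backward and forward gives two facts.

- **(A)** A node of $U$ with positive $f$-outflow is reached from $v$ or $\sigma$ by a path whose other nodes all lie in $U$.
- **(B)** A node of $D_v\setminus U$ with positive $f$-inflow has a path to $d$ that avoids $U$.

The same facts hold for $U'$ and $f'$. Applying (B) to $q$ and to $p$ shows that $d\notin U\cup U'$.

*Step 2: Two walks.* Call a link *uncertain* if it belongs to $\mathcal E_v^\downarrow\setminus I_v$ or leaves $\sigma$. Follow $\Gamma$ from $p\in U\setminus U'$. A step along an observed link within $D_v$ is residual for $f$, and its reverse is residual for $f'$, because the two capacities agree. Such a step therefore stays in $U\setminus U'$. Neither $q$ nor $d$ lies in this set, so we must eventually traverse an uncertain link. Let $g$ be the first one, and let $W$ be the part of $\Gamma$ from $v$ up to and including $g$.

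All nodes of $W$ except its two ends lie in $U\setminus U'$. If $g$ is traversed forward, then $f'_g>0$, so its head is outside $U'$. If $g$ is traversed backward, then $f_g>0$, so its tail is $\sigma$ or lies in $U$.

Split $W$ into maximal forward and backward runs, and let $L_0$ be the first forward run. For $i\ge1$, the $i$-th backward run is a directed path from a node $w_i$ to a node $a_i$. Let $L_i$ be the union of

- this backward run,
- the next forward run, if there is one, which starts at $w_i$, and
- a path from $v$ or $\sigma$ to $w_i$ given by (A), taken to be trivial if $w_i=\sigma$.

The first node of the last path is the *root* of $L_i$, and the root of $L_0$ is $v$. Let $r$ be the first index with root $\sigma$, or the last index if there is none. We keep only $L_0,\dots,L_r$.

Let $N_i$ be the set of nodes of $L_i$ in $U$. It contains all nodes of $L_i$ except the root and possibly the head of a forward $g$. By construction:

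- **(C)** The set $N_0$ is disjoint from $U'$.
- **(D)** For $i\ge1$, every node of $N_i\cap U'$ has a path to $a_i$ within $N_i$.

For (D), note that such a node lies on the path from the root to $w_i$.

For $i\ge1$, the node $a_i$ ends a forward run. It therefore has positive $f'$-inflow, and it is outside $U'$. Let $Q_i$ be the path that goes from $v$ through $N_{i-1}$ to $a_i$, and then to $d$ avoiding $U'$, as given by (B).

Traversing $\Gamma$ in the opposite direction and exchanging the two scenarios defines $g'$, $r'$, $L'_j$, $N'_j$, $a'_j$, and $Q'_j$.

*Step 3: Every $N_i$ is disjoint from every $N'_j$.* Otherwise, choose $u\in N_i\cap N'_j$ with $i+j$ minimal. By (C) and its counterpart, $i,j\ge1$.

By minimality, $N_{i-1}$ is disjoint from $N'_{j-1}\cup N'_j$. Hence $Q_i$ avoids $N'_{j-1}\cup N'_j$. Likewise, $Q'_j$ avoids $N_{i-1}\cup N_i$. Cutting $Q_i$ and $Q'_j$ at their first common node after $v$ thus gives a bubble, with $a_i$ and $a'_j$ as inner nodes.

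By (D), there is a path from $u$ to $a_i$ within $N_i$. It avoids $Q'_j$, so an initial part of it hits the side along $Q_i$. Symmetrically, a path from $u$ hits the other side. Lemma 4.2 gives an ambiguous node, a contradiction.

*Step 4: A bubble with two exposed sides.* If the root of $L_r$ is $\sigma$, let $Q=Q_r$. Otherwise, $g$ is an unobserved link of $L_r$. In that case, let $Q$ follow $L_r$ from $v$ through $g$. It continues to $a_r$ if $g$ is backward, and stops at the head of $g$ if $g$ is forward. Extend it from there to $d$ avoiding $U'$, using (B). Define $Q'$ symmetrically.

By Step 3, the path $Q$ avoids all sets $N'_j$, and $Q'$ avoids all sets $N_i$. Cut both at their first common node after $v$ to obtain a bubble at $v$.

If the root of $L_r$ is $v$, then $Q$ lies in $\{v\}\cup N_r$ up to the tail of $g$. Its side therefore contains the unobserved link $g$.

If the root is $\sigma$, then $a_r$ is an inner node of this side. Take the path in $L_r$ from $\sigma$ to $a_r$, and replace its first link by an access path. The result starts at an origin and avoids $Q'$, so an initial part of it hits the side along $Q$.

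In both cases this side is exposed. By symmetry, so is the other. Hence $v$ is ambiguous, a contradiction. ∎

**Theorem 4.5.** *If no node is ambiguous, then there is a throughput-optimal $\mathcal I$-policy that is nondecreasing and continuous in the inflow.*

*Proof.* Fix $v$ and $c$, and let $M=c(\mathcal E_v^+)$. For $\mu\in[0,M]$, let $A(\mu)$ be the set of vectors $x\in[0,c_{\mathcal E_v^+}]$ with total $\mu$ that belong to every nonempty $K_\theta(\mu)$. This set is compact, and $A(0)=\{0\}$.

*1) From pairs of scenarios to all scenarios.* Suppose that some $K_\theta(\mu)$ is nonempty, and that a box $B$ meets every nonempty $K_\theta(\mu)$. We claim that $B$ meets $A(\mu)$.

By Lemma 4.4, the nonempty sets $B\cap K_\theta(\mu)$ intersect pairwise. Their projections on the first coordinate are pairwise intersecting compact intervals, so they have a common point. Fixing that coordinate gives a smaller box that still meets every nonempty $K_\theta(\mu)$. Repeating this for each coordinate proves the claim.

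*2) A monotone choice.* Let $x\in A(\mu)$ and $\mu<\nu\le M$. We show that some $x'\in A(\nu)$ satisfies $x'\ge x$. This is immediate if every $K_\theta(\nu)$ is empty.

Otherwise, take any $\theta$ with $K_\theta(\nu)\ne\emptyset$. Removing flow along paths shows that $K_\theta(\mu)\ne\emptyset$, so $x\in K_\theta(\mu)$. Let $f$ be a $\theta$-flow with split $x$, and let $f'$ be a $\theta$-flow whose split has total $\nu$. Add to $f$ only the paths in a conformal decomposition of $f'-f$. These are simple paths from $v$ to $d$, so the new split is at least $x$ and has total $\nu$. Thus the box $[x,c_{\mathcal E_v^+}]$ meets every nonempty $K_\theta(\nu)$, and part 1 gives $x'$.

Every finite subset of $[0,M]$ therefore admits a nondecreasing selection from the sets $A(\mu)$. By compactness of $\prod_\mu A(\mu)$, so does the whole interval. Let $\mathcal R^v(c,\cdot)$ be this selection, with any inflow above $M$ assigned to one fixed link. This map satisfies (1). It is nondecreasing and its components sum to $\mu$, so it is continuous.

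*3) Safe transfer.* Let $f\in\mathcal F(C,\lambda)$, and process the nodes $v\ne d$ in increasing order. When $v$ is processed, the restriction of $f$ to $\mathcal E_v^\downarrow$ is a $\theta$-flow. Here $\theta$ consists of the true capacities and the amounts that reach the entries from outside $\bar D_v$.

Let $\mu=f(\mathcal E_v^+)$. Then $K_\theta(\mu)$ is nonempty, so it contains $\mathcal R^v(C_{I_v},\mu)$. Replace $f$ on $\mathcal E_v^\downarrow$ by a $\theta$-flow with this split. The result is still in $\mathcal F(C,\lambda)$, and the outgoing flows of the earlier nodes are unchanged. The final flow satisfies the second condition of Lemma 4.1. ∎

The last two theorems give our main result.

**Theorem 4.6.** *For every acyclic flow network and every information structure $\mathcal I$ with $\mathcal E_v^+\subseteq I_v\subseteq\mathcal E_v^\downarrow$, the following are equivalent.*

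1. *Some $\mathcal I$-policy is paradox-free.*
2. *Some $\mathcal I$-policy is throughput-optimal.*
3. *Some $\mathcal I$-policy that is continuous in the inflow is maximally resilient.*
4. *No node is ambiguous.*

*The last condition can be decided in polynomial time.*

*Proof.* The equivalence follows from Theorems 4.3 and 4.5, since throughput-optimal policies are paradox-free and maximally resilient.

For the test, add a node $s$ with a link to every origin, and subdivide every link. If both sides of a bubble are hit, extend the two hitting paths back to $s$. We may assume that they coincide up to their last common node $u$.

Enumerate the ends of the bubble, the unobserved link or the hit node on each side, and $u$. Each choice asks for at most seven internally disjoint paths with prescribed ends. For a fixed number of paths in an acyclic digraph, this can be decided in polynomial time [14]. ∎

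*Example (Lookahead)*: Suppose that $v$ observes the links whose tails are fewer than $\ell$ hops away from it. A paradox-free policy exists exactly when every bubble has a side that is not hit from an origin and lies entirely within the horizon of its first node. More generally, the ambiguity of $v$ depends only on $\mathcal G$ and $I_v$, so sufficient observation sets can be chosen node by node.

**Remark**: Suppose that the network is layered, meaning that all paths from origins to any given node other than $d$ have the same length. Then Condition 4 remains necessary for a paradox-free policy even if the nodes have memory and also observe downstream flows.

To see this, take $\eta=0$ in the proof of Theorem 4.3. The first flow to reach $v$ has size $3$, and at that time no flow has appeared on $\mathcal E_v^\downarrow$. So $v$ acts identically in both instances and sends at least $3/2$ into some $P_i$. In instance $i$, this flow overloads $h_i$, or it reaches $a_i$ together with the unit from $S_i$ and overloads the next link. No feasible flow remains.

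### C. Routing with Complete Downstream Information

Let $\mathcal G^+$ be $\mathcal G$ with an added node $s$ linked to every origin. Let $\mathcal K$ be the five-node digraph with links
$$(u,a),\ (u,b),\ (v,a),\ (v,b),\ (a,z),\ (b,z).$$

**Definition** (*Yielding Policy*): Let $w_1<\dots<w_r$ be the entries of $v$. Given an inflow $\mu$ that can be sent from $v$ to $d$, consider all pairs $(y,f)$ such that $f$ is a flow for the scenario $(C_{\mathcal E_v^\downarrow},y)$ with a split of total $\mu$. Choose the pair that lexicographically maximizes $(y_{w_1},\dots,y_{w_r},f)$, and use the split of $f$. Inflow beyond the maximum flow from $v$ fills the remaining outgoing capacity in a fixed order, and any excess goes to one fixed link.

Thus $v$ leaves as much room as possible for traffic joining at the first entry, then at the second, and so on. For rational data, its action is computed in polynomial time by a sequence of linear programs.

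**Theorem 4.7.** *With complete downstream information, a paradox-free policy exists if and only if $\mathcal G^+$ contains no subdivision of $\mathcal K$. In that case, the yielding policy is throughput-optimal.*

*Proof.* If $v$ is ambiguous, then both sides of a bubble at $v$ are hit by paths from $s$. The bubble and the parts of these paths after their last common node form a subdivision of $\mathcal K$.

Conversely, consider such a subdivision, named so that $u$ is not reachable from $v$. Then $v\ne s$, and any path from $s$ to $u$ avoids $\bar D_v$. Continuing this path to $a$ or to $b$, and deleting $s$, exposes both sides of the bubble at $v$. Theorem 4.6 now gives the first statement.

For the second statement, part 3 of the proof of Theorem 4.5 applies once we show that the yielding split $x$ is nondecreasing in $\mu$ and lies in every nonempty $K_\theta(\mu)$. Let $y^*$ be the optimal supply vector. Represent the supplies by links from $d$ to the entries.

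*1) Monotonicity.* Decompose the difference between the optimal pairs for two inflows conformally. A cycle could be added to the first pair or subtracted from the second, and one of these changes would be a lexicographic improvement. So only simple paths from $v$ to $d$ occur, and the split is nondecreasing.

*2) Initial segments.* For fixed $\mu$, the vector $y^*$ maximizes $y(J)$ for every initial segment $J=\{w_1,\dots,w_j\}$. Otherwise, some conformal cycle would increase $y^*(J)$. A simple cycle changes at most two supplies, in opposite directions. This cycle would therefore increase one supply in $J$ and decrease none in $J$, which is a lexicographic improvement.

*3) Every scenario.* Suppose that a scenario with supplies $y$ has $K_\theta(\mu)\ne\emptyset$ but $x\notin K_\theta(\mu)$. For $U\subseteq D_v\setminus\{d\}$, write $x[U]$ for the amount that $x$ sends into $U$. By the max-flow min-cut theorem, there is an inclusion-minimal $U$ with
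$$x[U]+y(U)>C(\mathcal E_U^+).\tag{5}$$
Since a $\theta$-flow exists, $x[U]>0$.

Let $\hat U\supseteq U$ consist of the nodes of $D_v$ all of whose paths to $d$ meet $U$. Then $\mathcal E^+_{\hat U}\subseteq\mathcal E_U^+$. Let $J$ be the longest initial segment of entries contained in $\hat U$. If $J$ contains all the entries in $U$, then
$$y(U)\le y(J)\le y^*(J)\le C(\mathcal E_{\hat U}^+)-x[\hat U]\le C(\mathcal E_U^+)-x[U],$$
which contradicts (5). Hence there is an entry $b\notin\hat U$ such that $U$ contains an entry larger than $b$.

Let $X$ be the set of nodes reachable within $U$ from an out-neighbor of $v$ or from an entry smaller than $b$. Let $Y$ be the set reachable within $U$ from an entry larger than $b$. Both sets are nonempty, and together they contain all the supply counted in (5). Every link leaving either set also leaves $U$. If they were disjoint, one of them would satisfy (5), contrary to minimality. Choose $q\in X\cap Y$, so that $q>b$.

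There is a path $P$ from $v$ through $q$ to $d$ whose nodes up to $q$ are each in $U$ or smaller than $b$. There is also a path $Q$ from $v$ through $b$ to $d$ that avoids $U$ from $b$ onward. These paths share no node with label between $b$ and $q$, inclusive. Between their last common node before $b$ and their first common node after $q$, they form a bubble.

An access path to $b$ hits the side along $Q$. Next, take an access path to an entry larger than $b$ that reaches $q$ within $U$, and continue it to $q$. This path avoids $Q$, so an initial part of it hits the side along $P$. The first node of the bubble is therefore ambiguous, a contradiction. ∎

**Remark**: In a two-terminal series-parallel network, the inner nodes of a bubble can be reached from the origin only through its first node. Such networks therefore satisfy the condition of Theorem 4.7. So does Braess' network, since only one of its intermediate nodes has two incoming links. In contrast, no policy based on downstream capacities is paradox-free on the single-origin network with links $(o,v)$, $(o,a)$, $(o,b)$, $(v,a)$, $(v,b)$, $(a,d)$, $(b,d)$.

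### D. Throughput Lost to Added Capacity

When the paradox cannot be removed, one may still hope to make it mild.

**Definition** (*Loss Factor*): The loss factor $\rho(\mathcal G,\mathcal R)$ is the infimum of the numbers $\rho\ge1$ with the following property. Whenever $(\mathcal G,C,\mathcal R,\lambda)$ is transferring, so is $(\mathcal G,\tilde C,\mathcal R,\lambda')$ for all $\tilde C\ge C$ and $0\le\lambda'\le\lambda/\rho$.

**Theorem 4.8.** *Assume complete downstream information.*

1. *Every acyclic flow network with $m$ links has a policy with loss factor at most $m$.*
2. *For every $k\ge1$, there is a network with $2^k+2$ origins, out-degree at most two, and $m=4(k+1)2^k+2$ links on which every policy has loss factor at least*
$$2^{k-1}+1\ \ge\ \frac{m}{8\log_2m}.$$
*This remains true if the nodes have memory and also observe all downstream flows.*

*Proof.* 1) We use widest-path routing. For the current capacities $C$, let $\beta_d=\infty$ and
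$$\beta_v=\max_{e=(v,w)}\min\{C_e,\beta_w\}.$$
Node $v$ chooses a maximizing link and fills it first. It then fills its other links in a fixed order. This policy uses only downstream capacities and is nondecreasing in the inflow.

Let $\lambda$ be feasible for $C$, and let $\lambda'\le\lambda/m$. Let $\bar f$ send $\lambda'$ entirely along the chosen links. Consider the chosen link $e$ at a node $v$, and let $U=\{u:\beta_u\le\beta_v\}$. Since $\beta$ does not decrease along chosen links, $U$ contains every origin whose flow uses $e$. Every link leaving $U$ has capacity at most $\beta_v$. Therefore
$$\bar f_e\le\lambda(U)/m\le C(\mathcal E_U^+)/m\le\beta_v\le C_e.$$
By Lemma 4.1, the inflow $\lambda'$ is safely transferred. A transferred inflow is feasible and stays feasible when capacities increase, so the bound follows.

2) Let $n=2^k$. Take a left and a right copy of the butterfly with nodes $(j,z)$, where $0\le j\le k$ and $z\in\{0,1\}^k$. For $j<k$, node $(j,z)$ has two links to level $j+1$, which set bit $j+1$ of $z$ to $0$ and to $1$. Each node $(k,z)$ has an exit link to $d$.

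For each $i\in\{0,1\}^k$, an origin $o_i$ is linked to $(0,i)$ in both copies. Each copy also has an extra origin, linked only to its node $(0,\mathbf 0)$. Exit links and links out of origins have capacity $1$.

At each butterfly node with $j<k$, one outgoing link is *open* with capacity $n+1$, and the other has capacity $0$. We use two kinds of settings.

- In $\mathrm{Funnel}(a)$, the open link sets bit $j+1$ to $a_{j+1}$. All inputs lead to exit $a$.
- In $\mathrm{Shift}(s)$, the open link sets bit $j+1$ to $z_{j+1}\oplus s_{j+1}$. Input $i$ leads to exit $i\oplus s$, and these routes are disjoint.

Every node $(j,z)$ with $j<k$ downstream of $o_i$ has $z_{j+1}=i_{j+1}$. Thus, *on the whole downstream of $o_i$, the settings $\mathrm{Shift}(s)$ and $\mathrm{Funnel}(i\oplus s)$ coincide.*

Consider the $2n^2$ instances in which one copy is $\mathrm{Funnel}(a)$ and the other is $\mathrm{Shift}(s)$. Let $\lambda$ place one unit at every $o_i$ and one unit at the extra origin of the funnel copy. This inflow is feasible, since all $o_i$ can use the shift copy. By Lemma 4.1, every policy transfers $\lambda$ when the capacities are reduced to a feasible flow.

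Now use the unreduced capacities and the inflow $\varepsilon\lambda$, where $2/(n+2)<\varepsilon\le1$. Let $p_i(a,b)$ be the fraction that $o_i$ sends left at time $0$ when it sees $\mathrm{Funnel}(a)$ on the left and $\mathrm{Funnel}(b)$ on the right. All flows are zero at that time, so memory and flow observations add nothing.

The fraction that $o_i$ sends into the funnel copy is $p_i(a,i\oplus s)$ if that copy is on the left. It is $1-p_i(i\oplus s,a)$ if that copy is on the right. The average over all instances is exactly $1/2$. Hence, in some instance, the first flow to enter the funnel totals at least $\varepsilon(n/2+1)>1$.

No link fails before this flow reaches level $k$, since each level carries at most $n+1$. At level $k$ it overloads exit $a$. The extra origin of the funnel copy then has no route to $d$, so the system is non-transferring. Letting $\varepsilon$ decrease to $2/(n+2)$ gives $\rho\ge n/2+1$. Finally, $m\le8(k+1)(n/2+1)$ and $k+1\le\log_2m$. ∎

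## V. Conclusions and Future Work

We determined which observations of downstream capacities can make added capacity harmless in an acyclic flow network. Such a policy exists exactly when no node has a bubble with two exposed sides. In that case, one policy is throughput-optimal and attains the min-cut bound on resilience for all capacities. Unobserved links can be dealt with by looking further ahead. Traffic that can join both sides of a bubble cannot, and on some multi-origin networks it causes a nearly linear loss of throughput under every downstream-informed policy.

Several questions remain. For partial observations, Theorem 4.5 obtains the policy by a compactness argument, and we have an efficient rule only for complete information. The lower bound of Theorem 4.8 uses many origins and does not determine the loss for a single origin. Finally, it would be useful to extend the characterization to observations of upstream or lateral links, and to observations of flows in networks that are not layered.
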